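\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\title{Approximating the recession cone of a convex upper image via a single separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

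\begin{document}
\maketitle

\begin{abstract}
An unbounded convex vector optimization problem can be reduced to a bounded one with the help of an outer approximation of the recession cone of its upper image. Kov\'a\v{c}ov\'a and Ulus \cite{KU24} obtain such an approximation from the weights whose scalarizations have a feasible Lagrange dual: an inner approximation of these weights yields an outer approximation of the recession cone with the same tolerance. In this paper, we prove their result by one application of the separation theorem. The proof needs no description of the dual of the recession cone, no bipolar theorem, and no auxiliary minimization problem. It also extends to arbitrary norms, where it lowers the overall tolerance of the method from $\frac{4\delta}{1+3\delta}$ to the best possible value $\frac{2\delta}{1+\delta}$.
\end{abstract}

\section{Introduction}\label{sect:intro}

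In a convex vector optimization problem (CVOP), several objectives are minimized at once, and their values are compared by means of an ordering cone. The attainable trade-offs are described by a closed convex set $\P$, the \emph{upper image}. This set is rarely a polyhedron, so solution methods aim at polyhedral approximations of it.

For bounded problems, where $\P$ lies in a translate of the ordering cone, such methods can be found for instance in \cite{LRU14}. For unbounded problems, Wagner et al.\ \cite{WURKH23} first approximate the recession cone $\P_\infty$ from outside and then use this approximation as a new ordering cone. A different solution concept, based on homogenization, was recently proposed in \cite{DKL26}.

Kov\'a\v{c}ov\'a and Ulus \cite{KU24} approach $\P_\infty$ through the cone $W$ of weights for which the weighted sum scalarization is bounded. Under strong duality, $W$ is described by dual feasibility \cite[Theorem 4.3]{KU24}, which is immediate from the definitions. The substantial part of their result is the error bound: a $\delta$-inner approximation of a truncation $W_c$ of $W$, or of the dual cone $\P_\infty^+$, dualizes to a $\delta$-outer approximation of $\P_\infty$. It is obtained in three steps.
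\begin{enumerate}[(i)]
\item An approximation of $W_c$ is an approximation of $W$ \cite[Proposition 4.7]{KU24}.
\item The closure of $W$ is $\P_\infty^+$. This is quoted from \cite{Ulus18}.
\item An approximation of $\P_\infty^+$ dualizes to one of $\P_\infty$ \cite[Proposition 4.4]{KU24}. The proof combines a separation argument with a case analysis of a quadratic program.
\end{enumerate}

Each step has a counterpart in the literature on convex cones. Step (ii) follows from the polarity between barrier and recession cones \cite[Corollary 14.2.1]{Roc70} and the bipolar theorem. Step (iii) follows from the isometry theorem of Walkup and Wets \cite[Theorem 1]{WW67} and the nonexpansiveness of the projection onto a cone; see \cite{IS10} for a survey of the distances involved. Nonexpansiveness also gives (i). D\"orfler and L\"ohne use these last two tools for homogenizations in \cite[Proposition 3.4 and Theorem 3.9]{DL23}. The shortest route through known arguments that we are aware of keeps (ii) and proves (iii) by Moreau's decomposition \cite{Mor62}.

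In this paper, we replace all three steps by one argument of a few lines, which uses none of the results just named. We separate an intersection of two balls from a shrunken copy of the upper image, and then write down a point that violates the separation. Statements (i) and (ii) become by-products. The Euclidean results themselves are due to \cite{KU24,Ulus18}. Our contribution is the proof, together with a sharp bound for other norms.

The paper is organized as follows. Section~\ref{sect:prelim} fixes notation and states the two facts that we use. Section~\ref{sect:problem} describes the problem. Section~\ref{sect:main} contains the proof, Section~\ref{sect:norms} treats other norms, and Section~\ref{sect:ex} shows by examples that the tolerances are optimal.

\section{Preliminaries}\label{sect:prelim}

We write $\norm{\cdot}$ for the Euclidean norm on $\R^q$ and $B(y,r)$ for the closed ball with center $y$ and radius $r\geq0$. For $A\subseteq\R^q$, the symbols $\Int A$, $\cl A$, $\conv A$ and $\cone A$ stand for the interior, closure, convex hull and convex conic hull. Cones contain the origin. The \emph{dual cone} and the \emph{recession cone} of $A$ are
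\begin{align*}
A^+&:=\{w\in\R^q\mid w^\T a\geq 0 \text{ for all } a\in A\},\\
A_\infty&:=\{d\in\R^q\mid a+\lambda d\in A \text{ for all } a\in A,\ \lambda\geq0\}.
\end{align*}
With $\dist(y,A):=\inf_{a\in A}\norm{y-a}$, the \emph{Hausdorff distance} is
$$d^H(A,A'):=\max\Big\{\sup_{a\in A}\dist(a,A'),\ \sup_{a'\in A'}\dist(a',A)\Big\}.$$

The first fact we use is the \emph{separation theorem} \cite[Corollary 11.4.2]{Roc70}: if $L$ and $A$ are disjoint nonempty convex sets, $L$ is compact and $A$ is closed, then some unit vector $w$ satisfies $\max_{d\in L}w^\T d<\inf_{a\in A}w^\T a$.

The second is a standard description of the recession cone, compare \cite[Corollary 8.3.2]{Roc70}. If $A$ is closed and convex and $0\in A$, then
\begin{equation}\label{eq:rec}
A\supseteq\tfrac12A\supseteq\tfrac13A\supseteq\cdots\qquad\text{and}\qquad A_\infty=\bigcap_{k=1}^\infty\tfrac1kA.
\end{equation}
Indeed, the sets decrease by convexity, and $d\in A_\infty$ gives $kd\in A$ for all $k$. Conversely, if $kd\in A$ for all $k$, then $a+\lambda d=\lim_{k\to\infty}\big((1-\frac\lambda k)a+\frac\lambda k\,kd\big)\in A$ for all $a\in A$ and $\lambda\geq0$.

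\section{Problem description}\label{sect:problem}

We work in the setting of \cite{KU24}. Let $C\subseteq\R^q$ be a nontrivial pointed convex cone with interior points, and write $u\leq_Cv$ for $v-u\in C$. Consider the problem
\begin{equation}\tag{P}\label{eq:P}
\text{minimize } f(x)\quad\text{with respect to }\leq_C\quad\text{subject to } h(x)\leq0.
\end{equation}
Here $h:\R^n\to\R^m$ has convex components, and $f:\R^n\to\R^q$ is continuous and $C$-convex, that is, $f(\lambda x+(1-\lambda)x')\leq_C\lambda f(x)+(1-\lambda)f(x')$ for all $x,x'$ and $\lambda\in[0,1]$. As in \cite[Assumption 4.2]{KU24}, the feasible set $\X:=\{x\in\R^n\mid h(x)\leq0\}$ is assumed to be nonempty. The \emph{upper image}
$$\P:=\cl(f(\X)+C)$$
is then nonempty, closed and convex. We wish to approximate $\P_\infty$ in the following sense.

\begin{definition}[{\cite[Definition 3.2]{KU24}}]\label{defn:approx}
Let $K\subseteq\R^q$ be a convex cone, $\delta\geq0$, and let $S\subseteq\R^q$ be a finite set with
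$$d^H\big(K\cap B(0,1),\ \cone S\cap B(0,1)\big)\leq\delta.$$
Then $S$ is a \emph{finite $\delta$-outer approximation} of $K$ if $\cone S\supseteq K$, and a \emph{finite $\delta$-inner approximation} of $K$ if $\cone S\subseteq K$.
\end{definition}

\section{Approximating $\P_\infty$ via the set of weights}\label{sect:main}

For a weight $w\in C^+$, the weighted sum scalarization of \eqref{eq:P} has the optimal value $p^w:=\inf_{x\in\X}w^\T f(x)<\infty$. Let
$$W:=\{w\in C^+\mid p^w>-\infty\}.$$
The Lagrange dual of the scalarization is
\begin{equation}\tag{D$_w$}\label{eq:Dw}
\text{maximize } g_w(\nu):=\inf_{x\in\R^n}\big(w^\T f(x)+\nu^\T h(x)\big)\quad\text{subject to }\nu\in\R^m_+,
\end{equation}
and it is called \emph{feasible} if $g_w(\nu)>-\infty$ for some $\nu\in\R^m_+$. The following hypothesis of \cite{KU24} makes $W$ accessible to computation. We need it only for Theorem~\ref{thm:dual}, whose proof is essentially that of \cite{KU24} and is included for completeness.

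\begin{assumption}\label{assm}
Strong duality holds, that is, $p^w=\sup_{\nu\in\R^m_+}g_w(\nu)$ for all $w\in C^+$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 4.3]{KU24}}]\label{thm:dual}
Under Assumption~\ref{assm}, $W=\{w\in C^+\mid\text{\eqref{eq:Dw} is feasible}\}$.
\end{theorem}

\begin{proof}
A supremum exceeds $-\infty$ if and only if one of its terms does.
\end{proof}

Let us now express $W$ through the upper image. The infimum of $w^\T v$ over $v\in C$ is $0$ if $w\in C^+$ and $-\infty$ otherwise. Hence
\begin{equation}\label{eq:W}
W=\Big\{w\in\R^q\ \Big|\ \inf_{v\in\P}w^\T v>-\infty\Big\}\subseteq\P_\infty^+,
\end{equation}
where the inclusion holds because a linear function that is bounded below on a ray cannot decrease along it.

In computations, one fixes $c\in\Int C$ with $\norm{c}=1$ and works with the truncation
$$W_c:=\{w\in W\mid w^\T c\leq1\}.$$
Following \cite{KU24}, a \emph{finite $\delta$-inner approximation of $W_c$} is a finite set $\Z\subseteq W_c$ such that $d^H(W_c,\conv\Z)\leq\delta$.

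The next proposition is the entire argument behind the error bound.

\begin{proposition}\label{prop:key}
Let $A\subseteq\R^q$ be nonempty, closed and convex, let $K\subseteq\R^q$ and $\delta\geq0$. Suppose that $\dist(w,K)\leq\delta$ for every unit vector $w$ with $\inf_{a\in A}w^\T a>-\infty$. Then, for every $y\in K^+\cap B(0,1)$, the set $L:=B(0,1)\cap B(y,\delta)$ meets $A_\infty$.
\end{proposition}

\begin{proof}
Translating $A$ changes neither the hypothesis nor $A_\infty$, so let $0\in A$. Suppose that $L$ misses $A_\infty$. By \eqref{eq:rec} and compactness, $L$ misses $\frac1kA$ for some $k$. Separation gives a unit vector $w$ with
\begin{equation}\label{eq:sep}
w^\T d<\tfrac1k\inf_{a\in A}w^\T a\leq0\qquad\text{for all } d\in L.
\end{equation}
As $y\in L$, the infimum is finite and $w^\T y<0$. Every $z\in K$ satisfies
\begin{equation}\label{eq:CS}
-w^\T y\leq(z-w)^\T y\leq\norm{z-w},
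\end{equation}
so $|w^\T y|\leq\dist(w,K)\leq\delta$. The point $d:=y-(w^\T y)w$ has $\norm{d}^2=\norm{y}^2-(w^\T y)^2\leq1$ and $\norm{d-y}\leq\delta$. Thus $d\in L$ and $w^\T d=0$, which contradicts \eqref{eq:sep}.
\end{proof}

We can now read off the main result. Its first case is \cite[Proposition 4.4]{KU24}, and its last case is the combination of the steps (i)--(iii).

\begin{theorem}\label{thm:main}
Let $\Z$ be a finite $\delta$-inner approximation of $\P_\infty^+$, of $W$, or of $W_c$. Then every finite set $\Y$ with $\cone\Y=(\cone\Z)^+$ is a finite $\delta$-outer approximation of $\P_\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:W} we have $\Z\subseteq\P_\infty^+$, so $\P_\infty\subseteq\cone\Y$. A unit vector $w\in W$ belongs to each of $\P_\infty^+\cap B(0,1)$, $W\cap B(0,1)$ and $W_c$, so $\dist(w,\cone\Z)\leq\delta$. In view of \eqref{eq:W}, Proposition~\ref{prop:key} applies to $A=\P$ and $K=\cone\Z$. It states that every point of $\cone\Y\cap B(0,1)$ is within distance $\delta$ of $\P_\infty\cap B(0,1)$.
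\end{proof}

\begin{remark}
The estimate \eqref{eq:CS} is the usual one for polar cones, and it also ends the proof of \cite[Proposition 4.4]{KU24}. There, $B(y,\delta)$ is separated from $\P_\infty$. We have changed both sets. Replacing $B(y,\delta)$ by $L$ places the recession direction in the unit ball from the outset, so it need not be corrected afterwards. Replacing $\P_\infty$ by a shrunken translate of $\P$ places the normal vector in $W$ itself, so (ii) is not needed. Finally, \eqref{eq:CS} does not require $\norm{z}\leq1$, so (i) is not needed either.
\end{remark}

Although we have bypassed (i) and (ii), both follow from the same proposition.

\begin{corollary}[{\cite{Ulus18}, \cite[Proposition 4.7]{KU24}}]\label{cor}
We have $\cl W=\P_\infty^+$. Moreover, every finite $\delta$-inner approximation $\Z$ of $W_c$ is a finite $\delta$-inner approximation of $W$.
\end{corollary}

\begin{proof}
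By \eqref{eq:W}, $W$ is a convex cone and $\cl W\subseteq\P_\infty^+$. Note that for a closed convex cone $A$ we have $A_\infty=A$, and $\inf_{a\in A}w^\T a>-\infty$ means $w\in A^+$.

Proposition~\ref{prop:key} for $(A,K,\delta)=(\P,W,0)$ gives $W^+\subseteq\P_\infty$. Therefore it also applies to $(\cl W,\P_\infty,0)$ and gives $\P_\infty^+\subseteq\cl W$.

Likewise, the proof of Theorem~\ref{thm:main} shows that unit vectors of $(\cone\Z)^+$ are within distance $\delta$ of $\P_\infty$. Therefore the proposition applies to $(\cone\Z,\P_\infty,\delta)$, the finitely generated cone being closed. So every point of $\P_\infty^+\cap B(0,1)$ is within distance $\delta$ of $\cone\Z\cap B(0,1)$. Since $\cone\Z\subseteq W\subseteq\P_\infty^+$, the claim follows.
\end{proof}

\section{Approximation in other norms}\label{sect:norms}

Algorithms often measure errors in the $\ell_1$ or $\ell_\infty$ norm. For dual pairs of $\ell_p$ norms, the steps (i) and (iii) each turn a tolerance $\delta$ into $\frac{2\delta}{1+\delta}$ \cite[Remarks 4.5 and 4.8]{KU24}. Passing from $W_c$ to $\P_\infty$ in this way gives $\frac{4\delta}{1+3\delta}$. Our proof has only one step, so the loss occurs only once.

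Let $\norm{\cdot}_\circ$ be any norm on $\R^q$ and let $\norm{w}_*:=\max\{w^\T e\mid\norm{e}_\circ\leq1\}$ be its dual norm. An approximation \emph{in} one of these norms is defined as before, with all balls and distances taken in that norm. The set $W_c$ is now formed with $\norm{c}_\circ=1$.

\begin{proposition}\label{prop:norms}
Let $\Z$ be a finite $\delta$-inner approximation of $\P_\infty^+$, of $W$, or of $W_c$ in $\norm{\cdot}_*$. Then every finite set $\Y$ with $\cone\Y=(\cone\Z)^+$ is a finite $\frac{2\delta}{1+\delta}$-outer approximation of $\P_\infty$ in $\norm{\cdot}_\circ$.
\end{proposition}

\begin{proof}
As before, $\P_\infty\subseteq\cone\Y$. Let $y\in\cone\Y$ with $\norm{y}_\circ\leq1$, and suppose that
$$L:=\Big\{d\in\R^q\ \Big|\ \norm{d}_\circ\leq1,\ \norm{d-y}_\circ\leq\tfrac{2\delta}{1+\delta}\Big\}$$
misses $\P_\infty$. For a translate $A$ of $\P$ containing $0$, we obtain \eqref{eq:sep} as in Proposition~\ref{prop:key}, and we scale $w$ so that $\norm{w}_*=1$. Then $w\in W$ by \eqref{eq:W}, and $w^\T c\leq1$. So in each of the three cases,
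$$-w^\T y\leq\inf_{z\in\cone\Z}(z-w)^\T y\leq\inf_{z\in\cone\Z}\norm{z-w}_*\leq\delta.$$
Choose $e$ with $\norm{e}_\circ=w^\T e=1$ and put $d:=\frac{y+\delta e}{1+\delta}$. Then $\norm{d}_\circ\leq1$ and $d-y=\frac{\delta}{1+\delta}(e-y)$, so $d\in L$. But $w^\T d\geq0$, which contradicts \eqref{eq:sep}.
\end{proof}

\section{Examples}\label{sect:ex}

We close with two examples, both with $C=\R^2_+$. The first uses the problem from \cite[Figure 1]{KU24}. It illustrates why the upper image is shrunk in the proof, and shows that the tolerance in Theorem~\ref{thm:main} is attained.

\begin{example}
Let $f(x)=(x,x^2)^\T$ and $\X=\R$. Then $\P_\infty=\R^2_+$, and $W=\{w\in\R^2_+\mid w_2>0\}\cup\{0\}$ is not closed. Separating a set from $\P_\infty$ may produce the normal $(1,0)^\T\notin W$. Separating it from $\frac1k\P$ cannot, because $\frac1k\P$ contains the parabola $\{(s,ks^2)^\T\mid s\in\R\}$.

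For $t>0$, the set $\Z=\{(1,t)^\T,(0,1)^\T\}$ is a finite $\delta$-inner approximation of $W$ with $\delta=t/\sqrt{1+t^2}$, and we may take $\Y=\{(1,0)^\T,(-t,1)^\T\}$. The unit vector in the direction $(-t,1)^\T$ has distance exactly $\delta$ from $\P_\infty$.
\end{example}

The second example shows that Proposition~\ref{prop:norms} cannot be improved, even for linear problems.

\begin{example}
Let $\norm{\cdot}_\circ$ be the $\ell_\infty$ norm, so that $\norm{\cdot}_*$ is the $\ell_1$ norm. For $\delta\in(0,1)$, put
$$c=(1,1)^\T,\qquad z=\big(\tfrac12,\tfrac12\big)^\T,\qquad w=\big(\tfrac{1-\delta}2,\tfrac{1+\delta}2\big)^\T.$$
Consider $f(x)=x$ on $\X=\{x\in\R^2\mid z^\T x\geq0,\ w^\T x\geq0\}$. Then $\P=\P_\infty=\X$, $W=\cone\{z,w\}$ and $W_c=\conv\{0,z,w\}$. Since $\norm{w-z}_*=\delta$, the set $\Z=\{0,z\}$ is a finite $\delta$-inner approximation of $W_c$ and of $W=\P_\infty^+$ in $\norm{\cdot}_*$.

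The point $y=(1,-1)^\T$ lies in $(\cone\Z)^+$ and has $\norm{y}_\circ=1$. Every $d\in\P_\infty$ with $\norm{d}_\circ\leq1$ satisfies $d_2\geq-\frac{1-\delta}{1+\delta}d_1\geq-\frac{1-\delta}{1+\delta}$. Hence $\norm{d-y}_\circ\geq d_2+1\geq\frac{2\delta}{1+\delta}$.
\end{example}

\end{document}
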